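# A Short Proof of the Relativized Duality Theorem for Fitting Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether labeled data examples have a finite basis of most-general fitting conjunctive queries (CQs) is a question about homomorphism dualities relative to a data example. Ten Cate, Dalmau, Funk, and Lutz showed that the existence of such a duality is NP-complete, and that one with obstructions of exponential size can be computed in 2ExpTime whenever any exists. We give a short, elementary proof of this theorem, for arbitrary schemas, distinguished values, and finite sets of negative examples. A single lemma about folding yields the short certificate, the size bound, and the hardness result. We also rederive the NExpTime-completeness of the existence problem for bases.

## 1 Introduction

Infinitely many queries may be consistent with a given set of examples, and one would like to describe them by finitely many extremal ones. For CQs, ten Cate, Dalmau, Funk, and Lutz [1] connected this task with the following notion, where $\to$ denotes the existence of a homomorphism.

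A pair $(F,D)$ of finite sets of data examples is a *duality relative to* a data example $p$ if, for every data example $e\to p$,

$$e\to d\text{ for some }d\in D\quad\Longleftrightarrow\quad f\to e\text{ for no }f\in F.$$

In the application, $D$ consists of the negative examples, $p$ is the product of the positive ones, and $F$ supplies the most-general fitting queries.

**Example 1.1.** Let $D=\{K_2\}$, where $K_n$ is the $n$-clique. If $p$ is $K_2$ with an additional fact $P(z)$, then $F$ can consist of the single example $\{P(x)\}$. If $p=K_3$, no finite $F$ works, since whatever maps to a much larger odd cycle is 2-colorable.

Our subject is the main theorem on these dualities, Theorem 3.16 in the conference version of [1]. Write $|e|$ for the number of facts of $e$, put $\|D\|=\sum_{d\in D}|d|$, and let $k$ be the arity of the examples.

**Theorem 1.2.**

1. *Given $D$ and $p$, it is NP-complete to decide whether there is a finite $F$ such that $(F,D)$ is a duality relative to $p$.*
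2. *If there is one, then one can be computed in 2ExpTime in which every member has at most $s$ facts, where*
$$s=k+\sum_{d\in D}(|d|+1)^{|p||d|^2+2}.$$

The schema and $k$ may be part of the input. For constant $k$, this gives the bound $2^{O(\|D\|^2\cdot\log\|D\|\cdot|p|)}$ stated in [1]. Some dependence on $k$ is unavoidable (Remark 3.8).

Our first contribution is the proof. The argument in [1] has four stages:

- It reduces to a single negative example, using generalized disjoint unions and connected components.
- It bounds the diameter of critical obstructions, assuming a dismantling condition.
- It passes from diameter to size, using the sparse incomparability lemma and a degree bound for trees.
- It builds large obstructions from glued trees of walks when dismantling fails.

We use no trees, distances, or structures of large girth. Lemma 3.3 turns a bounded number of rounds of arc consistency directly into a homomorphism, and the size bound follows by counting the facts that these rounds inspect. The reduction to one negative example becomes a single step in Lemma 3.6.

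Our second contribution is to derive the lower bounds from the same lemma, including the NExpTime lower bound for bases. We do not revisit the results of [1] on other kinds of fittings or on tree CQs.

### Related Work

The closest earlier work, besides [1], is that of Larose, Loten, and Tardif [2], who treated one structure without relativization or distinguished values. Briceño, Bulatov, Dalmau, and Larose [3] gave another proof of their characterization, and [1] extends that proof.

Several of our ingredients come from [2]:

- one-tolerant powers (their Lemma 4.2);
- paths between the two projections of a square, and their relation to dismantling;
- dismantling a product onto the graph of a homomorphism (their Section 7);
- collecting witnesses for the failure of arc consistency (their Lemma 3.2).

The principle that a structure without folds admits no deformation of its identity goes back to Stong [4]; see also [5] and [3, Lemma 2.8].

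What we add is to run this rigidity argument on lists that are consistent only to a bounded depth, without knowing beforehand that a homomorphism exists. This replaces the passage through diameter and sparse incomparability [6, Theorem 5] that both [1] and [2] use.

## 2 Preliminaries

### Structure, Data Example, Product

Fix a finite relational schema and $k\ge0$. A *structure* $A$ has a finite non-empty domain of *values*, a set of *facts* $R(x_1,\dots,x_r)$ over that domain, and *distinguished values* $c_1(A),\dots,c_k(A)$, which need not be distinct. A *homomorphism* preserves facts and maps the $i$-th distinguished value to the $i$-th distinguished value. Substructures keep the distinguished values, and the *product* $A\times B$ is defined coordinatewise.

A *data example* is a structure in which each distinguished value occurs in a fact. If a data example maps to $A$, then $A$ is also a data example.

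Values that are neither distinguished nor in a fact do not affect the existence of homomorphisms. We allow them in constructions and omit them from inputs and outputs, keeping one if the domain would otherwise be empty.

### Type, Retract, Cover

Fix $p$ and $D$. A *typed structure* is a structure $A$ with a homomorphism $\tau\colon A\to p$, and $\tau(x)$ is the *type* of $x$. A homomorphism is *typed* if it preserves types. For typed $A$ and $B$, let $A\otimes B$ be the substructure of $A\times B$ induced by the pairs whose components have the same type. It is typed by this common type.

The product $p\times d$ is typed by its first projection. A *typed retract* of $p\times d$ is an induced substructure $B$ with a typed homomorphism $p\times d\to B$ that is the identity on $B$. Such a $B$ has values of every type. Pairing a homomorphism $A\to d$ with $\tau$ shows that, for every typed $A$,

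$$A\to d\quad\Longleftrightarrow\quad\text{there is a typed homomorphism }A\to B.\tag{1}$$

A subset $D_0\subseteq D$ is a *cover* if, whenever $d\in D$ and $p\times d$ is a data example, $p\times d$ maps to a member of $D_0$. In particular, $D$ is a cover. A data example that maps to both $p$ and $d$ maps to $p\times d$. Hence, for every cover $D_0$ and data example $e\to p$,

$$e\text{ maps to a member of }D\quad\Longleftrightarrow\quad e\text{ maps to a member of }D_0.\tag{2}$$

## 3 The Case of Relativized Dualities

We first introduce the certificate and prove the folding lemma. The characterization and upper bounds follow in Section 3.2, and the lower bound in Section 3.3.

### 3.1 Contractions and Lists

Throughout this subsection, $B$ is a typed retract of $p\times d$.

**Definition 3.1.** A *contraction* of $B$ of length $m\ge1$ is a sequence of typed homomorphisms $g_0,\dots,g_m\colon B\otimes B\to B$ such that:

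- **(C1)** $g_0(a,b)=b$, and $g_m(a,b)$ does not depend on $b$.
- **(C2)** For every $j<m$, fact $R(u_1,\dots,u_r)$ of $B\otimes B$, and position $i$, the following is a fact of $B$:
$$R\big(g_j(u_1),\dots,g_j(u_{i-1}),\,g_{j+1}(u_i),\,g_j(u_{i+1}),\dots,g_j(u_r)\big).$$

**Definition 3.2.** A *list system* of depth $m$ for a typed structure $A$ assigns to each value $x$ and each $j\in\{0,\dots,m\}$ a set $L_j(x)$ of values of $B$ of type $\tau(x)$, such that:

- **(L1)** $L_j(c_i(A))\subseteq\{c_i(B)\}$ for all $i,j$.
- **(L2)** For every $j<m$, fact $R(x_1,\dots,x_r)$ of $A$, position $i$, and $a\in L_{j+1}(x_i)$, there is a fact $R(a_1,\dots,a_r)$ of $B$ with $a_i=a$ and $a_\ell\in L_j(x_\ell)$ for all $\ell$.
- **(L3)** $L_m(x)\ne\emptyset$ for all $x$.

Informally, $A$ survives $m$ rounds of arc consistency.

Let $C$ be an induced substructure of $A\otimes B$. A value $(x,b')$ of $C$ *dominates* a value $(x,b)$ of $C$ if replacing any one occurrence of $(x,b)$ in a fact of $C$ by $(x,b')$ gives a fact of $C$.

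If, in addition, $b'\ne b$ and $(x,b)$ is not distinguished, we can *fold*: delete $(x,b)$, map it to $(x,b')$, and fix all other values. Replacing occurrences one at a time shows that this map is a homomorphism. Call $C$ *stiff* if no fold is possible.

**Lemma 3.3 (Folding).** *Suppose that $B$ has a contraction of length $m$ and $A$ has a list system of depth $m$. Fold $A\otimes B$ until a stiff structure $C$ remains. Then $C$ has exactly one value $(x,h(x))$ for each value $x$ of $A$, and $h\colon A\to B$ is a typed homomorphism.*

*Proof.* Let $\rho\colon A\otimes B\to C$ be the composition of the folds. It preserves first coordinates and is the identity on $C$. We show by induction on $j$ that

$$\rho\big(x,g_j(a,b)\big)=(x,b)\qquad\text{for all values }(x,b)\text{ of }C\text{ and all }a\in L_j(x).\tag{3}$$

For $j=0$, this follows from (C1). For the step, let $a\in L_{j+1}(x)$ and put $(x,b')=\rho(x,g_{j+1}(a,b))$.

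If $(x,b)$ is distinguished, then $a=b=c_i(B)$ for some $i$, by (L1). Thus $g_{j+1}(a,b)=b$, and $b'=b$.

Otherwise, as $C$ is stiff, it suffices to show that $(x,b')$ dominates $(x,b)$. Take a fact $R((x_1,b_1),\dots,(x_r,b_r))$ of $C$ with $(x,b)$ at position $i$. Choose a fact $R(a_1,\dots,a_r)$ of $B$ with $a_i=a$ as in (L2). Then $R((a_1,b_1),\dots,(a_r,b_r))$ is a fact of $B\otimes B$. By (C2),

$$R\big((x_1,g_j(a_1,b_1)),\dots,(x,g_{j+1}(a,b)),\dots,(x_r,g_j(a_r,b_r))\big)$$

is a fact of $A\otimes B$. Apply $\rho$ to it. By the induction hypothesis, the result is the original fact with $(x,b')$ at position $i$. This proves (3).

Now fix $x$ and choose $a\in L_m(x)$. For $j=m$, the left side of (3) does not depend on $b$, so $C$ has at most one value with first coordinate $x$. It has at least one, because $A\otimes B$ does and $\rho$ preserves first coordinates.

The resulting map $h$ preserves types and distinguished values. By (L3) and (L2), each fact $R(x_1,\dots,x_r)$ of $A$ is the first projection of a fact of $A\otimes B$. Applying $\rho$ to that fact shows that $R(h(x_1),\dots,h(x_r))$ is a fact of $B$. ∎

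We apply the lemma twice, first with $A=B$.

**Lemma 3.4.** *If $B$ has a contraction, then it has one of length at most $|p||d|^2+1$.*

*Proof.* The sets $L_j(x)=\{x\}$ form a list system for $B$ of any depth. Fold $C_0=B\otimes B$ through $C_1,C_2,\dots$ to a stiff $C_t$. Let $\rho_j\colon C_0\to C_j$ be the composition of the first $j$ folds, and let $\gamma_j$ be its second coordinate. Then $\gamma_0(a,b)=b$, and $\gamma_t(a,b)=h(a)$ by Lemma 3.3.

Consecutive maps $\gamma_j,\gamma_{j+1}$ satisfy (C2). Indeed, $\rho_j$ sends facts to facts of $C_j$, and $\rho_{j+1}(u)$ always equals or dominates $\rho_j(u)$ in $C_j$.

If the fold from $C_j$ to $C_{j+1}$ deletes no fact, then $\gamma_j$ and $\gamma_{j+1}$ agree on all values that occur in facts of $C_0$. Condition (C2) involves no other values. So we obtain a contraction by keeping $\gamma_0$ and each $\gamma_{j+1}$ whose fold deletes a fact, and then appending $\gamma_t$. Its length is at most $|B\otimes B|+1$.

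Finally, a fact of $B\otimes B$ is determined by one fact of $p$ and two facts of $d$, so $|B\otimes B|\le|p||d|^2$. ∎

For a set $X$ of facts of $e$, let $e[X]$ have the domain and distinguished values of $e$, but only the facts in $X$.

**Lemma 3.5.** *Suppose that $B$ has a contraction of length $m$, and let $e\to p$ be a data example. If $e[X]\to d$ for every set $X$ of at most $(|d|+1)^{m+1}$ facts of $e$, then $e\to d$.*

*Proof.* Type $e$ by any homomorphism to $p$, and put $t_j=(|d|+1)^j$. A *solution* of $X$ is a typed homomorphism $e[X]\to B$. By (1), every $X$ with $|X|\le t_{m+1}$ has one. Define

$$L_j(x)=\{a\mid\text{every }X\text{ with }|X|\le t_j\text{ has a solution that maps }x\text{ to }a\}.$$

By Lemma 3.3, it suffices to show that this is a list system of depth $m$. Taking $X=\emptyset$ shows that the lists respect types and satisfy (L1).

Fix $j\le m$ and a fact $R(x_1,\dots,x_r)$ of $e$. A *candidate* is a fact $R(a_1,\dots,a_r)$ of $B$ with $\tau(a_\ell)=\tau(x_\ell)$ for all $\ell$. A candidate is determined by its projection to $d$, so there are at most $|d|$ of them.

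Call a candidate *bad* if $a_\ell\notin L_j(x_\ell)$ for some $\ell$. For each bad candidate, choose such an $\ell$ and a set of at most $t_j$ facts that has no solution mapping $x_\ell$ to $a_\ell$. Let $X$ be the union of these sets and $\{R(x_1,\dots,x_r)\}$. Then

$$|X|\le 1+|d|\,t_j\le t_{j+1}.$$

A solution of $X$ sends $R(x_1,\dots,x_r)$ to a candidate that is not bad, and hence maps every $x_\ell$ into $L_j(x_\ell)$.

If $j<m$ and $a\in L_{j+1}(x_i)$, some solution of $X$ maps $x_i$ to $a$, which gives (L2). If $j=m$, the existence of a solution of $X$ gives (L3) for $x_1,\dots,x_r$. A value that occurs in no fact is not distinguished, so solutions may send it to any value of its type. Hence (L3) holds for it too. ∎

### 3.2 Characterization and Upper Bounds

For the converse direction, we use a typed version of the one-tolerant power of [2].

**Lemma 3.6.** *Let $(F,D)$ be a duality relative to $p$, let $D_0$ be an inclusion-minimal cover, and let $d\in D_0$. Then some typed retract of $p\times d$ has a contraction.*

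*Proof.* Whenever $p\times d'\to d$, we also have $p\times d'\to p\times d$. Therefore $p\times d$ is a data example and maps to no other member of $D_0$, since otherwise $D_0\setminus\{d\}$ would be a cover.

Let $B$ be a typed retract of $p\times d$ with as few values as possible. Choose $N\ge2$ with $N>|f|$ for all $f\in F$. Define a typed structure $T$ as follows:

- Its values are the $N$-tuples of values of $B$ that share a type.
- Its distinguished values are the tuples $(c_i(B),\dots,c_i(B))$.
- $R(u_1,\dots,u_r)$ is a fact if $R(u_1[\ell],\dots,u_r[\ell])$ is a fact of $B$ for all coordinates $\ell$, with at most one exception.

The diagonal map gives $p\times d\to B\to T$, so $T$ is a data example.

No $f\in F$ maps to $T$. Otherwise, as $|f|<N$, some coordinate would be exceptional for none of the facts in the image. Projecting to that coordinate gives $f\to B$. Then $f\to p$, $f\to d$, and $f\to f$, contrary to duality.

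By duality and (2), $T$ therefore maps to a member of $D_0$. Since $p\times d\to T$, this member is $d$. By (1), there is a typed homomorphism $\varphi\colon T\to B$.

Put $\alpha(b)=\varphi(b,\dots,b)$. Some power $\alpha^t$ with $t\ge1$ is idempotent. Its image is a typed retract of $p\times d$, so $\alpha^t$ is the identity by the choice of $B$. Replacing $\varphi$ by $\alpha^{t-1}\circ\varphi$, we may assume that $\varphi(b,\dots,b)=b$. Define

$$g_j(a,b)=\varphi(\underbrace{a,\dots,a}_{j},\underbrace{b,\dots,b}_{N-j}),\qquad 0\le j\le N.$$

These are typed homomorphisms $B\otimes B\to B$ that satisfy (C1). In (C2), the arguments of $\varphi$ form a fact of $B$ in every coordinate except possibly coordinate $j+1$. They thus form a fact of $T$, which $\varphi$ preserves. ∎

Let $F^*$ contain one isomorphic copy of each data example with at most $s$ facts that maps to $p$ and to no member of $D$.

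**Proposition 3.7.** *For all $D$ and $p$, the following are equivalent:*

1. *$(F,D)$ is a duality relative to $p$ for some finite $F$.*
2. *There is a cover $D_0$ such that, for each $d\in D_0$, some typed retract $B_d$ of $p\times d$ has a contraction of length at most $|p||d|^2+1$.*
3. *$(F^*,D)$ is a duality relative to $p$.*

*Proof.* (1 ⇒ 2) follows from Lemmas 3.6 and 3.4, and (3 ⇒ 1) is trivial.

(2 ⇒ 3): Let $e\to p$ be a data example. If $e$ maps to a member of $D$, then no member of $F^*$ maps to $e$, by composition.

Suppose that $e$ maps to no member of $D$. For each $d\in D_0$, Lemma 3.5 gives a set $X_d$ of at most $(|d|+1)^{|p||d|^2+2}$ facts with $e[X_d]\not\to d$. Let $X$ be the union of these sets, together with one fact of $e$ containing $c_i(e)$ for each $i\le k$.

Then $e[X]$ is a data example with at most $s$ facts. It maps to $p$ and to no member of $D_0$, and so by (2) to no member of $D$. After unused values are omitted, it is isomorphic to a member of $F^*$, and it maps to $e$. ∎

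*Proof of the upper bounds in Theorem 1.2.* For membership in NP, guess $D_0$, the homomorphisms showing that it is a cover, and the retractions and contractions of Proposition 3.7(2). These are polynomially many maps between structures of polynomial size, and all conditions can be checked in polynomial time.

For part 2, output $F^*$. Let $r$ be the largest arity of a relation used in $p$. Members of $F^*$ use only relations that occur in $p$, and have at most $s$ facts and $rs+1$ values. Since $s$ is single exponential in the input size, we can list all such structures and test all their maps to $p$ and to the members of $D$ in doubly exponential time. ∎

**Remark 3.8.** The term $k$ in $s$ is needed. Let $p$ have the single fact $P(a)$, with all distinguished values equal to $a$, and suppose that $P$ does not occur in $D$. Let $e$ have distinct distinguished values $x_1,\dots,x_k$ and facts $P(x_1),\dots,P(x_k)$, where $k\ge1$. Some member of $F$ must map to $e$, and it then has at least $k$ facts.

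### 3.3 Lower Bounds

Let $K$ be the structure on $\{0,1\}$ with the facts $R(0,1)$ and $R(1,0)$ for every binary relation $R$.

**Proposition 3.9.** *Suppose that $k=0$, all facts of $p$ are binary, and $K$ maps to a member of $D$. Then a duality $(F,D)$ relative to $p$ exists if and only if $p$ maps to a member of $D$.*

*Proof.* If $p$ maps to a member of $D$, take $F=\emptyset$.

Conversely, take $D_0$ and the retracts $B_d$ from Proposition 3.7(2). By (2) and (1), there is a typed homomorphism $\theta\colon p\times K\to B_d$ for some $d\in D_0$. Type $p$ by the identity and put

$$L_j(x)=\{\theta(x,0),\theta(x,1)\}.$$

Each fact $R(x,y)$ of $p$ gives the facts $R(\theta(x,0),\theta(y,1))$ and $R(\theta(x,1),\theta(y,0))$ of $B_d$. So this is a list system for $p$ of any depth, and Lemma 3.3 yields $p\to B_d\to d$. ∎

*Proof of the lower bound in Theorem 1.2.* Let $p$ be a graph and $D=\{K_3\}$. By Proposition 3.9, a duality relative to $p$ exists exactly when $p$ is 3-colorable, which is NP-hard to decide. ∎

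## 4 The Case of Bases of Most-General Fitting CQs

Identify each CQ with the data example formed by its atoms and answer variables. By the Chandra–Merlin theorem [7], $e$ is a positive example for $q$ if and only if $q\to e$, and $q'\subseteq q$ if and only if $q\to q'$.

Let $E=(E^+,E^-)$ be a pair of finite sets of data examples, and let $p$ be the product of the members of $E^+$. The empty product has one value and all facts. A CQ *fits* $E$ if it maps to every member of $E^+$, or equivalently to $p$, and to no member of $E^-$. A *basis of most-general fitting CQs* is a finite set of fitting CQs such that every fitting CQ is contained in one of them.

We recover the following result of [1].

**Theorem 4.1.**

1. *The existence problem for bases of most-general fitting CQs is NExpTime-complete. Hardness holds for Boolean CQs over a fixed schema, even when a fitting CQ is promised to exist.*
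2. *If a basis exists, a minimal one can be computed in 3ExpTime. For fixed schema and arity, its members have size $2^{\mathrm{poly}(\|E^-\|)\cdot2^{O(\|E^+\|)}}$.*

*Proof.* If $p$ is not a data example, then no CQ fits and the empty set is a basis. Otherwise, by the definitions, a finite set $Q$ of fitting CQs is a basis exactly when $(Q,E^-)$ is a duality relative to $p$. The set $F^*$ for $D=E^-$ consists of fitting CQs. So, by Proposition 3.7, a basis exists if and only if a duality does, and then $F^*$ is a basis.

As $p$ has exponential size, Theorem 1.2 gives the upper bounds and the size bound. To obtain a minimal basis, repeatedly discard a member to which another member maps.

For hardness, we use the following result of ten Cate and Dalmau [8, Theorem 1], which builds on Willard [9]: given digraphs $I_1,\dots,I_n,J$, it is NExpTime-hard to decide whether $I_1\times\dots\times I_n\to J$. We may assume that $n\ge1$ and that the digraphs are non-empty.

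Add a loop in a new binary relation $S$ at every vertex of each $I_i$ and of $J$. This does not change the answer, and it ensures that $p_0=I_1\times\dots\times I_n$ does not map to $K$. With a new unary relation $P$ and a new value $z$, put

$$E^+=\{I_i\cup\{P(z)\}\mid i\le n\},\qquad E^-=\{J,K\}.$$

The facts of $p$ are those of $p_0$ together with one $P$-fact. The Boolean CQ $q=\exists x\,P(x)$ fits $E$.

If $p_0\to J$, then every fitting CQ has a $P$-atom, so $\{q\}$ is a basis. Conversely, a basis gives a duality relative to $p$, which is also a duality relative to $p_0$ because $p_0\to p$. By Proposition 3.9, $p_0$ maps to $J$ or to $K$, and hence to $J$. ∎

## 5 Conclusion

The relativized duality theorem follows from one construction, the tolerant power, and three uses of the folding lemma. Singleton lists shorten a contraction to polynomial length, lists of locally feasible values bound the size of obstructions, and two-element lists give hardness. We have not addressed whether the exponent $|p||d|^2$ in the size bound can be reduced.

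## References

[1] B. ten Cate, V. Dalmau, M. Funk, and C. Lutz. Extremal fitting problems for conjunctive queries. *PODS 2023*, 89–98. Full version: arXiv:2206.05080.

[2] B. Larose, C. Loten, and C. Tardif. A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science* 3(4:6), 2007.

[3] R. Briceño, A. Bulatov, V. Dalmau, and B. Larose. Dismantlability, connectedness, and mixing in relational structures. *J. Combin. Theory Ser. B* 147 (2021), 37–70.

[4] R. E. Stong. Finite topological spaces. *Trans. Amer. Math. Soc.* 123 (1966), 325–340.

[5] G. R. Brightwell and P. Winkler. Gibbs measures and dismantlable graphs. *J. Combin. Theory Ser. B* 78 (2000), 141–166.

[6] T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM J. Comput.* 28 (1998), 57–104.

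[7] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC 1977*, 77–90.

[8] B. ten Cate and V. Dalmau. The product homomorphism problem and applications. *ICDT 2015*, 161–176.

[9] R. Willard. Testing expressibility is hard. *CP 2010*, 9–23.
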